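# Budgeting over an Arbitrary Matroid to Within a Fraction of One Item

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of choosing a most profitable basis of a matroid within a budget, where the matroid is given by an independence oracle. Rounding the continuous solution loses up to the profit of one item, while exact solution requires exponentially many oracle calls even for small coefficients.

We show that the error can be reduced to an arbitrarily small fraction of one item. Let $P$ and $W$ bound the profit and the weight of a single item. For all fixed $\varepsilon,\eta>0$, a deterministic polynomial algorithm finds a basis which loses at most $\varepsilon P$ against the optimum and exceeds the budget by at most $\eta W$. The degree of the polynomial is itself polynomial in $1/\varepsilon$ and $\log(1/\eta)$. For fixed $\varepsilon$, the budget can be respected exactly in quasi-polynomial time when the weights are polynomially bounded, and in polynomial time when profits equal weights.

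The proof rests on a dichotomy. Either cheap exchanges can adjust the rounded continuous solution to the required precision, or each narrow range of profits interacts with only a few other ranges. In the second case an optimal basis can be rounded, one range at a time, to a basis with a short description.

**Subject Classification:**
Programming, integer, algorithms: additive approximation schemes;
Combinatorics: matroids with a budget constraint.

## 1 Introduction

Let $N=\{1,\ldots,n\}$, $n\ge2$, be a set of *items*. Item $j$ has an integer *profit* $0\le p_j\le P$ and an integer *weight* $0\le w_j\le W$, where $P,W\ge1$. The permitted selections are the bases of a matroid $M$ on $N$, given by an independence oracle. For an integer capacity $c$, the *Budgeted Matroid Basis Problem* (BMB) is

$$\begin{array}{ll}\text{maximize} & p(B)=\sum_{j\in B}p_j\\ \text{subject to} & w(B)=\sum_{j\in B}w_j\le c,\\ & B \text{ is a basis of } M.\end{array}\tag{1}$$

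We assume that (1) is feasible, and denote its optimal value by $z^*$.

The Budgeting Problem with Bounded Multiple-choice Constraints of Pisinger [12], in its standard form, is the case where $M$ is a direct sum of uniform matroids. The model also covers independent sets with between $l$ and $u$ items: add $u-l$ free items of profit and weight zero, and truncate the matroid to rank $u$.

The algorithm in [12] has two stages. The first solves the continuous problem, which has an optimal solution with at most two fractional variables. The second closes the remaining gap by dynamic programming. The first stage extends to every matroid and gives a feasible basis of profit at least $z^*-P$ (see Ravi and Goemans [13] for spanning trees, and Grandoni et al. [7]). The second does not extend, since Doron-Arad, Kulik and Shachnai [3] proved that no pseudopolynomial algorithm exists in the oracle model. We ask how much of this last item can still be recovered.

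**Theorem 1** For rational $0<\varepsilon,\eta\le\frac12$, a deterministic algorithm finds a basis $B$ with

$$p(B)\ge z^*-\varepsilon P,\qquad w(B)\le c+\eta W. \tag{2}$$

Its running time is $n^{O(\varepsilon^{-64}\log^4(1/(\varepsilon\eta)))}$ times a polynomial in the input size.

Since the exponent depends on $\eta$ only through its logarithm, one of the two errors can be removed.

**Corollary 1** Up to a polynomial factor in the input size, one can find

(a) a basis with $w(B)\le c$ and $p(B)\ge z^*-\varepsilon P$ in time $n^{\mathrm{poly}(\log(2W)/\varepsilon)}$;

(b) a basis with $p(B)\ge z^*$ and $w(B)\le c+\varepsilon W$ in time $n^{\mathrm{poly}(\log(2P)/\varepsilon)}$;

(c) when $p=w$, a basis with $w(B)\le c$ and $p(B)\ge z^*-\varepsilon P$ in time $n^{\mathrm{poly}(1/\varepsilon)}$.

The best earlier results for general matroids are of two kinds. Doron-Arad, Shachnai and Shmerler [4], extending Hassin and Levin [9], give an efficient approximation scheme which respects the budget and loses $\varepsilon z^*$. This improves on rounding only when $z^*<P/\varepsilon$, whereas the errors in (2) do not grow with the size of the solution. Eisenbrand, Rohwedder and Węgrzycki [6] and Liu, Oki and Xu [10] give exact algorithms when the constrained coefficients are small integers or belong to a small group. Scaling (1) to the accuracy of (2) produces integers of order $n/\varepsilon$, for which their running times are exponential.

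When a linear representation of $M$ is given, (2) follows with randomization from the algebraic algorithm of Camerini, Galbiati and Maffioli [2], combined with scaling as in Papadimitriou and Yannakakis [11]. To our knowledge, Theorem 1 is the first additive scheme for arbitrary matroids.

The difficulty can be seen in the method of [9]. Divide the profit range into $h$ intervals, called colors, and fix the number of chosen items of each color. Two adjacent vertices of the resulting polytope may differ in $h$ pairs of items, each contributing up to $P/h$. The error bound is therefore $P$ for every $h$. We instead round $h$ subproblems in succession, each containing a number of colors that does not depend on $h$. Their errors are of order $P/h$ and have mean zero, so they largely cancel. The main work is to show that such small subproblems suffice to make the resulting basis computable.

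Section 2 introduces reduced costs and two properties of exchanges. Section 3 treats a single subproblem, and Section 4 proves the dichotomy which keeps the subproblems small. The algorithm is given in Section 5. Section 6 shows that its dependence on the accuracy cannot be polynomial.

## 2 Transformation to reduced costs

Order the items by decreasing $p_j-\lambda w_j$ and let $\lambda$ run through the positive reals. The order changes by $O(n^2)$ transpositions of adjacent items, and each of these changes at most one item of the greedy basis. For large $\lambda$ the greedy basis has minimum weight, and so is feasible. For small $\lambda$ it has maximum profit, and if it is feasible we are done.

Otherwise we find a value $\lambda>0$ of the form $(p_i-p_j)/(w_i-w_j)$ and two bases $Y,Y'$ which differ in one item, both maximize $p-\lambda w$, and satisfy $w(Y)\le c<w(Y')$. Consequently

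$$z^*-p(Y)\le\lambda\,(c-w(Y))\le\min\{P,\lambda W\}. \tag{3}$$

If $\lambda W\le\varepsilon P$, then $Y$ satisfies (2). We may thus assume that $P/\lambda\le W/\varepsilon$.

Put $\kappa=\varepsilon\eta/2$ and $\gamma=\kappa/(8nP^2W)$. Define the *value* and the *reduced cost* of item $j$ by

$$v_j=\frac{p_j}{P},\qquad r_j=\frac{\lambda w_j-p_j}{P}\pm\gamma^j,$$

with the minus sign for $j\in Y$ and the plus sign otherwise. For a basis $B$, write $\bar v(B)=v(B)-v(Y)$ and $\bar r(B)=r(B)-r(Y)$. Then $\bar r(B)\ge0$ for every basis.

For the analysis, fix an optimal basis $Z$. By (3), $\bar v(Z)+\bar r(Z)\le1+2\gamma$, so

$$0\le\bar v(Z)\le2,\qquad 0\le\bar r(Z)\le2. \tag{4}$$

**Definition 1** A basis $B$ is *good* if $v(B)\ge v(Z)-\varepsilon$ and $v(B)+r(B)\le v(Z)+r(Z)+\kappa$.

A good basis satisfies (2), because $w(B)-w(Z)\le(P/\lambda)(\kappa+2\gamma)\le\eta W$.

The terms $\gamma^j$ remove ties. Let $y$ be a nonzero integer vector with $|y_j|\le2nP$. The unperturbed part of $r\cdot y$ is zero or has absolute value at least $1/(PW)$. The perturbation is nonzero and smaller than this. Hence $r\cdot y\ne0$.

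In particular, distinct items have distinct reduced costs, and so do distinct bases. Moreover, *no three bases have their points $(v(B),r(B))$ on a non-vertical line*. Three such bases, with incidence vectors $x^1,x^2,x^3$, would have distinct profits, and we would get $r\cdot y=0$ for the nonzero vector

$$y=p(x^3-x^1)\,(x^2-x^1)-p(x^2-x^1)\,(x^3-x^1).$$

### 2.1 Properties of exchanges

**Definition 2** An *exchange* at a basis $B$ is a pair $(S,T)$ with $S\subseteq B$ and $T\subseteq N\setminus B$ such that $(B\setminus S)\cup T$ is a basis. Its *size* is $|S|$, its *gain* is $v(T)-v(S)$, and its *cost* is $r(T)-r(S)$. It goes *from $X$ to $X'$* if $S\subseteq X$ and $T\subseteq X'$.

**Proposition 1** (Greene and Magnanti [8]) Let $(S,T)$ be an exchange at $B$. For every partition $S_1,\ldots,S_k$ of $S$ there is a partition $T_1,\ldots,T_k$ of $T$ such that each $(S_i,T_i)$ is an exchange at $B$. By duality, one may instead prescribe the partition of $T$.

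Thus an exchange contains exchanges of all smaller sizes. If the items have $h$ colors, we may split first $S$ and then each $T_i$ by color. This divides any exchange at $B$ into at most $h^2$ exchanges at $B$, each going from one color to one color.

The *greedy basis* of a linear order $\prec$ consists of the items which are not spanned by their predecessors. The next proposition shows that it nearly determines part of a basis which is only locally optimal.

**Proposition 2** Let $N$ be divided into three consecutive parts $N^-\prec N^0\prec N^+$ of a linear order, let $G$ be the greedy basis, and let $A\subseteq N^0$. Suppose that a basis $B$ satisfies the following:

(a) $s\prec t$ for every exchange $(\{s\},\{t\})$ at $B$ with $s,t\in N^0$;

(b) every exchange at $B$ from $N^+$ to $A$ has size at most $\rho^+$;

(c) every exchange at $B$ from $A$ to $N^-$ has size at most $\rho^-$.

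Then $|(G\,\triangle\,B)\cap A|\le\rho^++\rho^-$.

**Proof** Let $X=(G\setminus B)\cap A=\{t_1\prec t_2\prec\cdots\}$ and $U=B\setminus N^+$. Suppose that $U\cup X$ contains a circuit $\Gamma$, and let $t_k$ be the last item of $\Gamma\cap X$.

Every $s\in\Gamma\cap U$ can be exchanged at $B$ for some $t_i\in\Gamma$. Otherwise $B\setminus\{s\}$ would span $\Gamma\setminus\{s\}$, and hence also $s$. Either $s\in N^-$ or (a) applies, so $s\prec t_i\preceq t_k$. Thus $t_k$ is spanned by its predecessors, contradicting $t_k\in G$.

Therefore $U\cup X$ is independent. Extending it to a basis with items of $B$ gives an exchange of size $|X|$ from $N^+$ to $A$, so $|X|\le\rho^+$.

Now apply the same argument to the dual matroid, the basis $N\setminus B$ and the reversed order, whose greedy basis is $N\setminus G$. This gives $|(B\setminus G)\cap A|\le\rho^-$. □

## 3 Rounding a subproblem with few colors

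The *$h$-coloring* divides $[0,1]$ into $h$ consecutive intervals of length $1/h$. Color $C_\alpha$ consists of the items whose value lies in interval $\alpha$. For a set $J$ of colors, let $N(J)$ be their union.

**Definition 3** A *price order* arranges the items by increasing

$$\ell_j=r_j-\mu v_j-\nu_\alpha,\qquad j\in C_\alpha,$$

where $\mu,\nu_1,\ldots,\nu_h$ are real numbers for which all $\ell_j$ are distinct. A basis $B$ is *settled on $J$* if some price order has $s\prec t$ for every exchange $(\{s\},\{t\})$ at $B$ with $s,t\in N(J)$.

Price orders correspond to the open cells of an arrangement of at most $n^2$ hyperplanes in $\mathbb R^{h+1}$. There are $n^{O(h)}$ of them. They can be listed by inserting the hyperplanes one at a time and solving $n^{O(h)}$ linear programs.

The following proposition takes the place of the two fractional variables in [12]. The bound on the distance between adjacent vertices in its proof is known [7, 9].

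**Proposition 3** Let $J$ be a nonempty set of colors of the $h$-coloring. Let $x$ be a point of the basis polytope such that $x_j\in\{0,1\}$ outside $N(J)$, and $x(C_\alpha)$ is an integer for each $\alpha\in J$. Then there is a random basis $B$ with

$$\mathbb E\,v(B)=v(x),\qquad \mathbb E\,r(B)\le r(x).$$

Every outcome agrees with $x$ outside $N(J)$, is settled on $J$, and satisfies $|v(B)-v(x)|\le|J|/h$.

**Proof** Let $\mathcal F$ be the face of the basis polytope which agrees with $x$ outside $N(J)$. Let $\mathcal R$ consist of the points of $\mathcal F$ with the same color sums as $x$. By the matroid intersection theorem of Edmonds [5], the vertices of $\mathcal R$ are bases.

Project $\mathcal R$ to the $(v,r)$-plane, and take the lowest point of the projection with first coordinate $v(x)$. By the absence of ties, this point is either a lower vertex, which is the image of a unique basis, or lies on a lower edge, which is the image of an edge $[B_1,B_2]$ of $\mathcal R$. In the first case choose that basis. In the second case choose $B_1$ or $B_2$ with the probabilities that give mean value $v(x)$.

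In the second case, let $\Phi$ be the smallest face of $\mathcal F$ containing the midpoint of the edge. The color sums impose at most $|J|-1$ independent equations on $\mathcal F$, so $\dim\Phi\le|J|$. Every edge direction of a basis polytope is a difference of two unit vectors, so at most $2|J|$ coordinates vary on $\Phi$. The items in which $B_1$ and $B_2$ differ thus form at most $|J|$ pairs of equal color. Hence $|v(B_1)-v(B_2)|\le|J|/h$.

Finally, each outcome $B$ is the unique minimizer of $r-\mu v$ over $\mathcal R$ for some $\mu$. It remains a minimizer when a small $\xi>0$ is added to the coefficients of its own items. By linear programming duality there are multipliers $\nu_\alpha$ for the color equations such that $B$ minimizes the resulting Lagrangian over $\mathcal F$. Then $\ell_t-\ell_s\ge\xi$ for every exchange of size one within $N(J)$. A small change of the multipliers makes all $\ell_j$ distinct. □

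## 4 Interaction between colors

From now on let

$$m=\lceil5/\varepsilon\rceil\ge10,\qquad \delta=1/m,\qquad h=8m^6\lceil\log_2(8/\kappa)\rceil,\qquad Q=m^{20}h.$$

We use two colorings. The *coarse* coloring has $4m^2$ colors of width $\omega=1/(4m^2)$, and thus $H=16m^4$ ordered pairs of colors. The *fine* coloring has $h$ colors.

### 4.1 Adjusting the rounded continuous solution

A *block* is a nonempty exchange at $Y$ which goes from one coarse color to one coarse color and has cost at most $5$. Its *mean* is its gain divided by its size. Every exchange at $Y$ has nonnegative cost. Hence Proposition 1 splits the exchange from $Y$ to any basis with $\bar r\le5$ into at most $H$ blocks.

Put $\theta=1/(5m^2)$ and $\tau=\bar v(Z)-3\delta$, so that $|\tau|\le2$.

**Definition 4** The instance is *adjustable* if there are at most $m$ blocks, not necessarily distinct, with sizes $k_i$ and means $d_i$, and integers $0\le y_i\le\theta k_i$, such that $|\sum_i y_id_i-\tau|\le\delta$.

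For a block of gain $D_i\ne0$, the upper bound on $y_i$ says that $y_i|d_i|\le\theta|D_i|$.

**Proposition 4** An adjustable instance has a good basis $B$ with $v(B)\le v(Z)$ which is settled on a set $J$ of coarse colors and agrees with $Y$ outside $N(J)$.

**Proof** We average the exchanges, as is done for integer weights in [6]. Let the blocks be $(S_i,T_i)$, let $J$ consist of their at most $2m$ colors, and put

$$x=\chi_Y+\sum_i\frac{y_i}{k_i}\,(\chi_{T_i}-\chi_{S_i}).$$

This is a convex combination of bases, and its color sums are integers. Also $\bar r(x)\le5m\theta=\delta$ and $|\bar v(x)-\tau|\le\delta$. Some outcome of Proposition 3 therefore has $\bar r(B)\le\delta$ and $|\bar v(B)-\tau|\le2\delta$. (If there are no blocks, take $B=Y$.) Thus $v(Z)-5\delta\le v(B)\le v(Z)-\delta$, and $\bar v(B)+\bar r(B)\le\bar v(Z)$. □

### 4.2 Instances which are not adjustable

**Definition 5** A basis $B$ is *admissible* if $|\bar v(B)|\le3$ and $\bar r(B)\le4$. A *link* $\alpha\to\beta$ at $B$ is an exchange of size $Q$ and cost at most $1$ from fine color $\alpha$ to fine color $\beta$. Two fine colors are *neighbors* if they are equal, or if some admissible basis has both a link $\alpha\to\beta$ and a link $\beta\to\alpha$.

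This definition ranges over all admissible bases. The following bound therefore remains valid while a basis is being changed.

**Proposition 5** If the instance is not adjustable, then every fine color has at most $10m^2$ neighbors.

**Proof** We show that the means of all blocks of large gain lie close to the multiples of one number $g$. A periodic test function then carries this information from $Y$ to the other bases.

Let $f$ be the largest difference $|\alpha-\beta|$ between neighbors. We may assume $f\ge2$. Put $V=Q(f-1)/h\ge m^{20}$. Call a basis *relevant* if it is an admissible basis with a pair of opposite links, or is obtained from such a basis by performing one link of the pair. A relevant basis has $\bar r\le5$ and

$$|\bar v|\le3+Q(f+1)/h\le4V.$$

A pair of neighbors at distance $f$ gives one relevant basis with $\bar v\ge V-3$ and one with $\bar v\le-(V-3)$.

Choose a block of largest gain and a block of smallest gain. Call them the *reference blocks*, and denote their means by $a$ and $-a'$, respectively. Let $\Delta$ be the smaller of their absolute gains, and put $K=m^{11}$. The two bases just found show that $a,a'>0$ and

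$$\Delta\ge V/(2H)\ge K.$$

Either all blocks have gain at most $\Delta$, or all have gain at least $-\Delta$. So when the exchange from $Y$ to a relevant basis is split into at most $H$ blocks, the gain $D$ of each of them satisfies

$$|D|\le4V+H\Delta\le9H\Delta. \tag{5}$$

*(i) Means of long blocks are nearly rational multiples of $a$.* Call a block *long* if its gain satisfies $|D|\ge K$. Consider a long block of mean $d$, and put $\hat D=\min\{|D|,\Delta\}$. Let $a_0\in\{a,a'\}$ be the absolute mean of the reference block of the opposite sign. We claim that for all integers $1\le q\le m$ and $j$,

$$e:=|qd-ja_0|\le\delta\quad\Longrightarrow\quad e\le10m^3|d|/\hat D. \tag{6}$$

Assume $0<e\le\delta$. The numbers $yd$, where $y=\lceil3/|d|\rceil+iq$ and $i=0,\ldots,\lfloor a_0/e\rfloor$, come within $\delta$ of every residue modulo $a_0$. Choose $y$ for the residue of $\tau$. Since $y|d|\ge3$ and $|\tau|\le2$, adding a nonnegative number $y'$ of copies of the opposite reference mean brings $yd$ within $\delta$ of $\tau$.

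Both $y|d|$ and $y'a_0$ are at most $7+m|d|/e$. The instance is not adjustable, so this quantity exceeds $\theta\hat D$. As $\theta\hat D\ge14$, we obtain $m|d|/e>\theta\hat D/2$, which proves (6).

Taking $q=1$ and $j=0$ in (6) shows that every long block has $|d|>\delta$. In particular, $a,a'>\delta$.

By Dirichlet's approximation theorem, some $q\le m$ and $j$ give $e\le a_0/m\le\delta$. Thus $d$ is within $10m^3|d|/\hat D$ of $ja_0/q$. If $d<0$, this is a rational multiple of $a$. This case includes the negative reference block, so $a'$ is within $10m^3a'/\Delta$ of $j_0a/q_0$ for some integers $j_0$ and $q_0\le m$. If $d>0$, substitute this approximation of $a'$, noting that $|j|a'/q\le2|d|$. In both cases we have assigned to the block a number $d^*$ such that

$$d^*/a\ \text{ is rational with denominator at most } m^2,\qquad |d-d^*|\le30m^3|d|/\hat D. \tag{7}$$

*(ii) The denominators have a small common multiple.* Let $L$ be the least common multiple of the reduced denominators in (7), over all long blocks. We claim that $L\le m$.

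Otherwise at most $\log_2m+1$ long blocks already have denominators whose least common multiple $L'$ exceeds $m$, since each strict increase at least doubles it. The sums $\sum y_id_i^*$ over these blocks, with $0\le y_i<m^2$, give all multiples of $a/L'$ modulo $a$. One of them is within $\delta/2$ of $\tau$ modulo $a$.

Choose a multiple $y_0$ of $q_0$ between $m^4+3m$ and $2m^4$. The number $\sum y_id_i-y_0a'$ lies in $[-3m^4,-3]$. By (7), its distance from $\tau$ modulo $a$ is at most

$$\delta/2+3m^4\cdot30m^3/K\le\delta.$$

Adding a nonnegative multiple of $a$ brings it within $\delta$ of $\tau$. We have used at most $\log_2m+3\le m$ blocks, each contributing at most $4m^4\le\theta K$ in absolute value. The instance would be adjustable, so the claim holds.

Put $g=a/L$. Then $4\omega<g\le1$, and every $d^*$ is an integer multiple of $g$.

*(iii) Deviations within a block.* Let $(S,T)$ be one of the blocks in (5). Let $d_0$ be the midpoint of the color of $T$ minus the midpoint of the color of $S$, and let $d^\circ$ be a multiple of $g$ nearest to $d_0$. Put $x_j=v_j$ for $j\in S$, and $x_j=v_j-d^\circ$ for $j\in T$.

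Let $(S',T')$ be the whole block, or a part in a splitting of it by Proposition 1. We claim that

$$|x(T')-x(S')|\le K':=4m^{13}. \tag{8}$$

A nonempty part is again a block, since the costs of the parts are nonnegative. Let it have size $k$, mean $d$ and gain $D'$. Then $|d-d_0|\le\omega$, and the left side of (8) is $k|d-d^\circ|$. There are three cases.

- The part is long. By (7), $|d^*-d_0|<2\omega<g/2$, so $d^*=d^\circ$. Since $|d|>\delta>2\omega$, all nonempty parts have gains of the same sign, and (5) gives $|D'|\le9H\Delta$. Now (7) gives $k|d-d^\circ|\le270m^3H\le K'$.
- The part is not long and $d^\circ=0$. Then $k|d-d^\circ|=|D'|<K$.
- The part is not long and $d^\circ\ne0$. Then $|d|\ge g/2-\omega\ge\omega$, so $k\le K/\omega=K'$. Also $|d-d^\circ|\le\omega+g/2\le1$.

This proves (8).

Now fix a real number $u$. Split $S$ into $S_1=\{j\in S:x_j\le u\}$ and the rest $S_2$, and let $T_1,T_2$ be given by Proposition 1. By (8),

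$$\sum_{j\in T}|x_j-u|\ \ge\ \sum_{j\in T_1}(u-x_j)+\sum_{j\in T_2}(x_j-u)\ \ge\ \sum_{j\in S}|x_j-u|-2K'.$$

Prescribing the partition of $T$ instead gives the same inequality with $S$ and $T$ interchanged. Hence

$$\Big|\sum_{j\in T}|x_j-u|-\sum_{j\in S}|x_j-u|\Big|\le2K'. \tag{9}$$

*(iv) The test function.* Fix a fine color $\alpha$ with midpoint $u_\alpha$. Let $\psi(x)$ be the distance from $x-u_\alpha$ to $g\mathbb Z$, and write $\psi(X)=\sum_{j\in X}\psi(v_j)$.

For a block as in (iii), we have $\psi(v_j)=\psi(x_j)$, and the $x_j$ lie in an interval of length at most $g/2+\omega<g$. On this interval $\psi$ is an affine function of slope $0$ or $\pm1$, plus at most two terms $\pm|x-u|$. Thus (8) and (9) give $|\psi(T)-\psi(S)|\le5K'$. Summing over the blocks, every relevant basis $B$ satisfies

$$|\psi(B)-\psi(Y)|\le5HK'.$$

Let $\beta\ne\alpha$ be a neighbor of $\alpha$, and let $\zeta$ be the distance from $(\beta-\alpha)/h$ to $g\mathbb Z$. Some link $\alpha\to\beta$ joins two relevant bases, and it increases $\psi$ by at least $Q(\zeta-1/h)$. Therefore

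$$Q(\zeta-1/h)\le10HK'=640m^{17}\le Q/h,$$

so $\zeta\le2/h$. The numbers $(\beta-\alpha)/h$ range over an interval of length less than one. At most $2m^2$ multiples of $g$ are within $2/h$ of this interval, and each accounts for at most five values of $\beta$, with $\beta=\alpha$ included in the count. □

## 5 Solving BMB to within a fraction of an item

For a *shift* $u\in[0,1)$, the *level* of item $j$ is $\sigma_j=\lfloor Qr_j+u\rfloor$. At most $n+1$ different level functions arise as $u$ varies. The algorithm builds a list of candidate sets as follows.

**step 1** Compute $\lambda$ and $Y$ as in Section 2, and stop if one of the two easy cases occurs.

**step 2** Consider every set $J$ of coarse colors and every price order of the coarse coloring. Place $Y\setminus N(J)$ first, then $N(J)$ in the price order, and then the remaining items. Add the greedy basis to the list.

**step 3** Set $\mathcal L_0=\{\emptyset\}$. For the fine colors $\alpha=1,\ldots,h$, construct a family $\mathcal L_\alpha$ of subsets of $C_1\cup\cdots\cup C_\alpha$ by considering every combination of

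- a set $X\in\mathcal L_{\alpha-1}$;
- a marking of each color $\beta\ge\alpha$ as *early*, *middle* or *late*;
- a level function and a price order of the fine coloring.

Mark an item of $C_1\cup\cdots\cup C_{\alpha-1}$ early if it belongs to $X$, and late otherwise. Order all items by increasing level. Within a level, place the early items first, then the middle items in the price order, and then the late items. Let $G$ be the greedy basis. Add $X\cup X'$ to $\mathcal L_\alpha$ for every $X'\subseteq C_\alpha$ which differs from $G\cap C_\alpha$ in at most $6hQ^2$ items.

**step 4** Add the members of $\mathcal L_h$ to the list. Return a most profitable basis on the list among those of weight at most $c+\eta W$.

Let $J_\alpha$ be the set of neighbors $\beta\ge\alpha$ of $\alpha$. The algorithm does not need to know these sets, since it tries all markings.

**Proposition 6** Let $B$ be admissible and settled on $J_\alpha$. If $B\cap(C_1\cup\cdots\cup C_{\alpha-1})\in\mathcal L_{\alpha-1}$, then $B\cap(C_1\cup\cdots\cup C_\alpha)\in\mathcal L_\alpha$.

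**Proof** The average of $\sigma_j$ over all shifts is $Qr_j$. Hence some shift gives $\sigma(B)-\sigma(Y)\le Q\bar r(B)\le4Q$. Let $F_i$ be the set of items of level at most $i$. As $Y$ minimizes $r$, the set $Y\cap F_i$ spans $F_i$. The *deficiencies*

$$b_i=\operatorname{rank}(F_i)-|B\cap F_i|\ge0$$

therefore satisfy $\sum_ib_i=\sigma(B)-\sigma(Y)\le4Q$.

Exchanges at $B$ which lie within different levels of deficiency zero can be performed together. Indeed, an exchange within such a level $i$ preserves the span of $B\cap F_i$. By induction on $i$, the combined exchange preserves all these spans. It also preserves cardinality, so the result is a basis.

For fine colors $\beta,\beta'$, let $\rho_i(\beta,\beta')$ be the largest size of an exchange at $B$ from $C_\beta$ to $C_{\beta'}$ within level $i$. Reduced costs within a level differ by less than $1/Q$. Suppose that $B$ has no link $\beta\to\beta'$. Then $\rho_i(\beta,\beta')<Q$ for every $i$, and the sum over the levels of deficiency zero is also less than $Q$. There are at most $4Q$ other levels, so

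$$\sum_i\rho_i(\beta,\beta')\le5Q^2. \tag{10}$$

In step 3 take $X=B\cap(C_1\cup\cdots\cup C_{\alpha-1})$, the shift above, and the price order which settles $B$. Mark the colors of $J_\alpha$ middle. Any other color $\beta>\alpha$ is not a neighbor of $\alpha$. Mark it late if $B$ has no link $\beta\to\alpha$. Otherwise $B$ has no link $\alpha\to\beta$, and we mark it early.

For each level $i$, apply Proposition 2 with $N^0$ the middle items of that level, and $A=N^0\cap C_\alpha$. Condition (a) holds since $B$ is settled.

Split an exchange from $N^+$ to $A$ according to the items that leave. The part leaving from higher levels increases $|B\cap F_i|$ by its size, so this size is at most $b_i$. Late items of colors below $\alpha$ are not in $B$ and cannot leave. Similarly, split an exchange from $A$ to $N^-$ according to the items that enter. At most $b_{i-1}$ enter lower levels, and early items of colors below $\alpha$ are already in $B$. We may thus take

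$$\rho^+=b_i+\sum_{\beta>\alpha\text{ late}}\rho_i(\beta,\alpha),\qquad \rho^-=b_{i-1}+\sum_{\beta>\alpha\text{ early}}\rho_i(\alpha,\beta).$$

Summing over the levels and using (10), we obtain

$$|(G\,\triangle\,B)\cap C_\alpha|\le8Q+5hQ^2\le6hQ^2.\qquad\square$$

**Proposition 7** If the instance is not adjustable, then $\mathcal L_h$ contains a good basis.

**Proof** Call a basis $B$ *active* if $|v(B)-v(Z)|\le\varepsilon$ and $\bar r(B)\le4$. By (4), $Z$ is active and every active basis is admissible.

Define random bases $B_0=Z,B_1,\ldots,B_h$. If $B_{\alpha-1}$ is active, obtain $B_\alpha$ by applying Proposition 3 to its incidence vector and the set $J_\alpha$. Otherwise put $B_\alpha=B_{\alpha-1}$.

Suppose that $B_h$ is active. Then each $B_\alpha$, $\alpha\ge1$, is active and settled on $J_\alpha$, and it agrees with $B_{\alpha-1}$ on the colors below $\alpha$. Induction with Proposition 6 gives $B_h\in\mathcal L_h$. It remains to find an active outcome for which

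$$\Lambda:=v(B_h)+r(B_h)-v(Z)-r(Z)\le\kappa.$$

By Proposition 3, $\mathbb E\Lambda\le0$ and $v(B_\alpha)$ is a martingale. By Proposition 5, its increments are at most $10m^2/h$ in absolute value. Azuma's inequality [1] gives

$$\pi:=\Pr\big[\,|v(B_h)-v(Z)|>\varepsilon\,\big]\le2\exp\Big(-\frac{\varepsilon^2h}{200m^4}\Big)\le2\exp\Big(-\frac{h}{8m^6}\Big)\le\frac\kappa4.$$

The process stops at its first inactive basis, so $|v(B_h)-v(Z)|\le\varepsilon+10m^2/h\le1$ in every outcome. Together with (4), this gives $\Lambda\ge-3$. An inactive outcome with $|v(B_h)-v(Z)|\le\varepsilon$ has $\bar r(B_h)>4$, and hence $\Lambda>1$.

If no active outcome had $\Lambda\le\kappa$, we would obtain

$$\mathbb E\Lambda\ge\kappa(1-\pi)-3\pi>0,$$

a contradiction. □

**Proof of Theorem 1** If the instance is adjustable, take $B$ and $J$ from Proposition 4. Apply Proposition 2 to the corresponding order in step 2, with $A=N^0=N(J)$. Here $N^-\subseteq B$ and $N^+\cap B=\emptyset$, so we may take $\rho^+=\rho^-=0$. The greedy basis contains $N^-$ and agrees with $B$ on $N(J)$, and therefore equals $B$. If the instance is not adjustable, Proposition 7 applies. In both cases the list contains a good basis, so the output satisfies (2).

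Each stage of step 3 multiplies the number of candidates by at most $3^h\,n^{O(h)}\,n^{O(hQ^2)}$. The total number is $n^{O(h^2Q^2)}$, which also bounds step 2. Finally,

$$h^2Q^2=m^{40}h^4=O\big(\varepsilon^{-64}\log^4(1/(\varepsilon\eta))\big).$$

Randomness occurs only in the analysis. □

**Proof of Corollary 1** For (a), take $\eta=1/(2W)$ and use the integrality of the weights.

For (b), let $k$ be the rank of $M$. Apply (a) with profits $W-w_j$, weights $P-p_j$ and capacity $kP-z$. For every integer $z\le z^*$ this returns a basis with $p(B)\ge z$ and $w(B)\le c+\varepsilon W$. Binary search finds a value $z$ for which such a basis is returned while none is returned for $z+1$. Then $z\ge z^*$.

For (c), run the algorithm with $\eta=\frac12$, but return the best feasible basis on the list. It suffices to show that the list contains a basis with $v(Z)-\varepsilon\le v(B)\le v(Z)$. Proposition 4 gives one if the instance is adjustable.

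Otherwise, note that $p=w$ implies $\lambda=1$, so every basis has $\bar r\le2\gamma$. In the proof of Proposition 7, choose an outcome which does not increase the value when $v(B_{\alpha-1})\ge v(Z)-\varepsilon/2$, and one which does not decrease it otherwise. Such outcomes exist since the mean is preserved. Each increment is at most $10m^2/h\le\varepsilon/2$ in absolute value, so all values stay in the required interval. Thus $B_h$ is active and belongs to $\mathcal L_h$. □

## 6 Dependence on the accuracy

The construction of Doron-Arad, Kulik and Shachnai [3] shows that the two accuracies cannot both be cheap. We recall it in the present notation.

Let $n$ be large and even, and let $p_j=w_j=j$. Choose $c$ so that the family $\mathcal A$ of $n/2$-element sets with sum $c$ has $2^{\Omega(n)}$ members. No two of these sets differ by a single exchange. Hence deleting any subfamily of $\mathcal A$ from the family of all $n/2$-element sets leaves the bases of a matroid.

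Take $\varepsilon=\eta=1/(2n)$. An algorithm satisfying (2) must return a member of $\mathcal A$ whenever one is a basis. When none is a basis, a deterministic algorithm must query all of them, since any set it omits could have been the only one. It therefore needs $2^{\Omega(n)}$ oracle calls.

This excludes a running time polynomial in $n$, $1/\varepsilon$ and $1/\eta$. It also shows that the exponent in Theorem 1 cannot be polylogarithmic in both $1/\varepsilon$ and $1/\eta$.

## 7 Conclusion

The dynamic programming which closes the integrality gap for bounded multiple-choice constraints has no counterpart for general matroids. Nevertheless, the errors in profit and weight can both be reduced to any fixed fraction of one item in polynomial time. One of them can be removed entirely, at the price of a polylogarithm of the corresponding coefficients in the exponent.

The exponents have not been optimized, and the algorithm is not intended for computation. We have not obtained a polynomial algorithm which loses $\varepsilon P$ and respects the budget exactly for arbitrary profits and binary weights. It also remains open whether (2) can be achieved by a polynomial algorithm whose degree does not depend on the accuracy.
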